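# One Triangle Suffices: A Short Descent Proof for Jacobian-Free Backpropagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacobian-Free Backpropagation (JFB) trains an implicit network by differentiating a single application of its fixed point operator. Wu Fung et al. proved that this gives a descent direction when the operator is a $\gamma$-contraction and a certain Gram matrix has condition number at most $1/\gamma$. The existing proofs write the gradient with an inverse Jacobian and estimate a nonsymmetric quadratic form. We give a proof that needs neither step. The two hypotheses bound two sides of a triangle in the latent space, with factors $\gamma$ and $1-\gamma$, and the triangle inequality does the rest. With one constant changed, the argument yields the optimal bound on the condition number. It also applies to operators that are not differentiable in the latent variable.

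---

Implicit networks compute their output from the solution of a fixed point equation (Bai, Kolter, and Koltun 2019). For data $d$ and weights $\Theta$, the output is

$$
\mathcal N_\Theta(d)\triangleq S_\Theta(u^\star),\qquad\text{where}\qquad u^\star=T_\Theta(u^\star;d). \tag{1}
$$

The exact gradient of a training loss must account for the dependence of $u^\star$ on $\Theta$, which costs a linear solve. JFB (Wu Fung et al. 2022) holds $u^\star$ constant and differentiates through one application of $T_\Theta$. The main theorem of that paper says that the resulting update still points downhill. It invites three questions:

- ▸ Can the theorem be proved without a formula for the exact gradient?
- ▸ Why does the bound $1/\gamma$ appear, and what is the best bound?
- ▸ Is smoothness in the latent variable needed?

Our main contribution answers the first question with an elementary proof of the full theorem (Appendix A). Instead of comparing two gradients in weight space, we follow the motion of the fixed point in the latent space. The other two answers come from the same argument.

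## 1 Why Another Proof?

We compare our argument with the two earlier proofs, both described in Section 3.

**Fewer ingredients.** The proof uses the chain rule, an eigenvalue bound for one symmetric matrix, and the triangle inequality. It has no auxiliary lemma. Table 1 lists the steps it removes.

| | Wu Fung et al. (2022) | Geng et al. (2021) | This paper |
|---|:-:|:-:|:-:|
| Uses a pseudoinverse and a coercivity lemma | yes | no | no |
| Uses the inverse-Jacobian formula for the gradient | yes | yes | no |
| Changes variables through the adjoint solution | yes | yes | no |
| Estimates a product of latent and weight Jacobians | yes | yes | no |
| As written, covers condition number exactly $1/\gamma$ | no | no | yes |

*Table 1: Three proofs of descent for JFB.*

**The hypotheses act separately.** Contractivity gives one relative error of at most $\gamma$. Conditioning gives another of at most $1-\gamma$. The bound $1/\gamma$ is exactly what makes these add up to one.

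**Limitations.** The proof of Geng et al. also takes only a few lines once the adjoint formula is granted, and it covers gradient surrogates other than JFB. Our gain over it lies in the steps removed more than in line count. In the smooth setting we still invoke the implicit function theorem, but only to know that the gradient in the statement exists. Like the original theorem, all results here concern one data point.

## 2 Implicit Network Formulation

All spaces are finite dimensional and Euclidean. Fix data $d$, a label $y_d$, weights $\Theta$, and a continuously differentiable loss $\ell$. The following assumptions are those of Wu Fung et al., except that we omit their Lipschitz condition in $d$, which plays no role.

**Assumption 2.1.** There is $\gamma\in[0,1)$ such that, at the given weights,

$$
\|T_\Theta(u;d)-T_\Theta(w;d)\|\le\gamma\|u-w\|\qquad\text{for all }u,w. \tag{2}
$$

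**Assumption 2.2.** The maps $S_\Theta$ and $T_\Theta$ are continuously differentiable in $(u,\Theta)$.

**Assumption 2.3.** The weights split as $\Theta=(\theta_S,\theta_T)$, where $S_\Theta$ involves only $\theta_S$ and $T_\Theta$ involves only $\theta_T$.

**Well-posedness.** By Banach's theorem, $T_\Theta(\cdot\,;d)$ has a unique fixed point $u^\star$. All derivatives below are taken at $u^\star$ and the given weights. Taking difference quotients in (2) gives

$$
\Big\|\frac{\partial T_\Theta}{\partial u}\,w\Big\|\le\gamma\|w\|\qquad\text{for all }w. \tag{3}
$$

Thus the $C^1$ map $u\mapsto u-T_\Theta(u;d)$ has an injective derivative at $u^\star$. By the implicit function theorem, the fixed point continues to nearby weights as a locally unique $C^1$ function $u^\star(\theta_T)$. We write $D$ for its derivative and never use a formula for $D$.

## 3 Backpropagation

Set $h(u,\theta_S)\triangleq\ell(y_d,S_\Theta(u))$, so that the training loss is $F(\Theta)\triangleq h(u^\star(\theta_T),\theta_S)$. Let

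$$
v\triangleq\nabla_u h,\qquad s\triangleq\nabla_{\theta_S}h,\qquad B\triangleq\frac{\partial T_\Theta}{\partial\theta_T},\qquad G\triangleq BB^\top .
$$

The columns of $B$ are indexed by weights, so $G$ acts on the latent space. The JFB direction is

$$
p_\Theta\triangleq-\nabla_\Theta\Big[\ell\big(y_d,S_\Theta(T_\Theta(u;d))\big)\Big]_{u=u^\star}.
$$

Since $T_\Theta(u^\star;d)=u^\star$, the chain rule gives

$$
p_\Theta=-(s,\;B^\top v),\qquad \nabla F=(s,\;D^\top v). \tag{4}
$$

As in Wu Fung et al., a vector $p$ is a *descent direction* if $\langle\nabla F,p\rangle<0$ whenever $\nabla F\neq0$. Their last assumption concerns the condition number $\kappa(\cdot)=\lambda_{\max}(\cdot)/\lambda_{\min}(\cdot)$.

**Assumption 3.1.** The matrix

$$
M\triangleq\begin{bmatrix}(\partial S_\Theta/\partial\theta_S)^\top&0\\0&B^\top\end{bmatrix}
$$

has full column rank, and $\kappa(M^\top M)\le1/\gamma$, where $1/0=\infty$.

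The following is Theorem 3.1 of Wu Fung et al. (2022).

**Theorem 3.1.** *Under Assumptions 2.1–2.3 and 3.1, $p_\Theta$ is a descent direction for $F$.*

The proof compares three latent vectors. The first is the loss gradient $v$. The second, $b$, is the velocity of the operator's output when the weights move against $p_\Theta$, at a suitable speed, with the input frozen. The third, $x$, is the velocity of the fixed point under the same motion. Conditioning keeps $b$ near $v$, and contractivity keeps $b$ near $x$:

$$
\|x-v\|\le\|x-b\|+\|b-v\|\le\gamma\|x\|+(1-\gamma)\|v\|.
$$

So in the triangle with vertices $0,x,v$, the side opposite the origin is no longer than the larger of the other two. The angle at the origin is therefore acute, which gives descent.

The companion result of Wu Fung et al. on inexact fixed points follows by continuity.

**Corollary 3.1.** *Under the same assumptions, there is $\varepsilon>0$ such that the JFB direction evaluated at any $u$ with $\|u-u^\star\|\le\varepsilon$ is a descent direction for $F$.*

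A different choice of speed weakens the hypotheses. The next result is not needed for Theorem 3.1.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.3 hold. Suppose $G$ is positive definite and*

$$
\gamma^2+\delta^2<1,\qquad\text{where}\qquad\delta\triangleq\frac{\kappa(G)-1}{\kappa(G)+1}. \tag{5}
$$

*(a) If Assumption 2.2 holds, then $p_\Theta$ is a descent direction for $F$.*

*(b) In place of Assumption 2.2, suppose that (2) holds for all weights near $\Theta$, that $T_\Theta(u^\star;d)$ is differentiable in the weights at $\theta_T$ with $u^\star$ held fixed, and that $h$ is differentiable at $(u^\star,\theta_S)$. Define $p_\Theta$ by (4). If $p_\Theta\ne0$, then*

$$
\limsup_{t\to0^+}\frac{F(\Theta+tp_\Theta)-F(\Theta)}{t}<0 .
$$

**Remark 3.1.** For $\gamma>0$, condition (5) is equivalent to $\kappa(G)<(1+\sqrt{1-\gamma^2})^2/\gamma^2$. At $\gamma=0.6$, for example, it allows $\kappa(G)<9$, whereas Assumption 3.1 forces $\kappa(G)\le5/3$.

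**Earlier Proofs.** Wu Fung et al. express $p_\Theta$ as a preconditioned gradient using the pseudoinverse of $M$. They prove that $\mathrm I-\partial T_\Theta/\partial u$ is coercive and split $(M^\top M)^{-1}$ about the midpoint of its spectrum. Gelphman et al. (2025) carry this argument over to optimal control, and Gelphman et al. (2026) study stochastic training under the strict form of the conditioning hypothesis.

The shortest earlier proof we know is that of Geng et al. (2021, Theorem 1, Remark 1, and Appendix C.1). Specialized to JFB, with $A=\partial T_\Theta/\partial u$, it introduces the adjoint $z=(\mathrm I-A^\top)^{-1}v$, identifies the $\theta_T$-gradient as $B^\top z$, and estimates

$$
\big\langle B^\top z,\;B^\top(\mathrm I-A^\top)z\big\rangle\ge\big(\lambda_{\min}(G)-\gamma\lambda_{\max}(G)\big)\|z\|^2 .
$$

The final bounds in both proofs vanish at condition number $1/\gamma$, a value that Assumption 3.1 permits. This gap is minor, since bounding the cross term above by $\gamma\sqrt{\kappa(G)}\,\|B^\top z\|^2$ would close it. In our proof the endpoint needs no special care.

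**Related Ideas.** Proving that a product of two operators is positive by limiting how far each factor turns a vector goes back to Gustafson (1968). In his operator trigonometry, $\delta$ is the sine of the largest turning angle of $G$, which is a form of the Kantorovich inequality. Condition (5) is what that principle gives for the present problem. Our triangle is an elementary version of the same idea, and we use no result from that theory. The midpoint scaling in the proof of Theorem 3.2 is standard and also appears in Wu Fung et al.

Bolte, Pauwels, and Vaiter (2023) bound the absolute error of JFB. McKenzie, Wu Fung, and Heaton (2024) treat a particular nonsmooth operator through Clarke Jacobians.

## 4 Examples

### 4.1 Sharpness of the Threshold

Condition (5) cannot be improved in terms of $\gamma$ and $\kappa(G)$ alone.

**Proposition 4.1.** *Let $\gamma\in(0,1)$ and $\kappa\ge1$ satisfy $\gamma^2+\big(\frac{\kappa-1}{\kappa+1}\big)^2\ge1$. There is a network satisfying Assumptions 2.1–2.3, with $\kappa(G)=\kappa$, for which $\nabla F\ne0$ and $\langle\nabla F,p_\Theta\rangle\ge0$.*

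The network is linear and has a two-dimensional latent space (see Appendix B).

### 4.2 A ReLU Layer

Let $T_\Theta(u;d)=W\sigma(u)+Ud+c$, where $\sigma$ is the ReLU, $\theta_T=(W,U,c)$, and $W$ has operator norm less than one. Take any smooth $S_\Theta$. For every latent vector $w$,

$$
B^\top w=\big(w\,\sigma(u^\star)^\top,\;w\,d^\top,\;w\big),\qquad\text{so}\qquad G=\big(\|\sigma(u^\star)\|^2+\|d\|^2+1\big)\mathrm I .
$$

Hence $\delta=0$, and Theorem 3.2(b) applies with any $\gamma\in(\|W\|,1)$. A small step along a nonzero $p_\Theta$ lowers the loss, even when $u^\star$ lies on a kink of $\sigma$.

## 5 Conclusion

The descent property of JFB follows from two distance bounds and one triangle inequality in the latent space. The argument does not need the adjoint equation. It explains the original conditioning hypothesis, leads to the optimal one, and extends to nonsmooth contractions.

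---

# Appendix

## A Proofs

**Theorem 3.1.** *Under Assumptions 2.1–2.3 and 3.1, $p_\Theta$ is a descent direction for $F$.*

*Proof.* If $v=0$, then $p_\Theta=-\nabla F$ by (4), and we are done. Otherwise let $\lambda\triangleq\lambda_{\max}(M^\top M)$ and

$$
b\triangleq Gv/\lambda,\qquad x\triangleq DB^\top v/\lambda .
$$

We show that $b$ is close to $v$ (Step 1) and to $x$ (Step 2), and then compare $x$ with $v$ (Step 3).

**Step 1.** The matrix $G$ is a diagonal block of $M^\top M$. By Assumption 3.1, the eigenvalues of $G/\lambda$ are therefore positive and lie in $[\gamma,1]$. Hence $b\ne0$ and

$$
\|b-v\|\le(1-\gamma)\|v\| .
$$

**Step 2.** Differentiating $u^\star=T_\Theta(u^\star;d)$ with respect to $\theta_T$ in the direction $B^\top v/\lambda$ gives $x=\frac{\partial T_\Theta}{\partial u}x+b$. Hence $x\neq0$ and, by (3),

$$
\|x-b\|\le\gamma\|x\| .
$$

**Step 3.** By the triangle inequality, and because $x$ and $v$ are both nonzero,

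$$
\|x-v\|\le\gamma\|x\|+(1-\gamma)\|v\|\le\max\{\|x\|,\|v\|\}<\sqrt{\|x\|^2+\|v\|^2}.
$$

Squaring gives $\langle x,v\rangle>0$. By (4),

$$
\langle\nabla F,p_\Theta\rangle=-\|s\|^2-\lambda\langle x,v\rangle<0 .\qquad\blacksquare
$$

**Corollary 3.1.** *Under the same assumptions, there is $\varepsilon>0$ such that the JFB direction evaluated at any $u$ with $\|u-u^\star\|\le\varepsilon$ is a descent direction for $F$.*

*Proof.* Suppose $\nabla F\ne0$. By Assumption 2.2, the inner product of $\nabla F$ with the JFB direction evaluated at $u$ is continuous in $u$. It is negative at $u^\star$, and hence on a ball around $u^\star$. $\blacksquare$

**Theorem 3.2** (in brief). *Condition (5) gives descent (a) in the smooth setting and (b) without differentiability of $T_\Theta$ in $u$.*

*Proof.* We sharpen the triangle estimate (Step 1) and apply it to a derivative (Step 2) and to difference quotients (Step 3).

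**Step 1.** Now take $\lambda\triangleq(\lambda_{\max}(G)+\lambda_{\min}(G))/2$ and $b\triangleq Gv/\lambda$. The eigenvalues of $G/\lambda$ lie in $[1-\delta,1+\delta]$, so $\|b-v\|\le\delta\|v\|$. Any $x$ with $\|x-b\|\le\gamma\|x\|$ therefore satisfies

$$
\|x-v\|^2\le\big(\gamma\|x\|+\delta\|v\|\big)^2\le(\gamma^2+\delta^2)\big(\|x\|^2+\|v\|^2\big).
$$

Expanding the left side gives

$$
\langle x,v\rangle\ge\eta\|v\|^2,\qquad\text{where}\qquad\eta\triangleq\tfrac12(1-\gamma^2-\delta^2)>0. \tag{6}
$$

**Step 2.** For (a), let $x\triangleq DB^\top v/\lambda$. Differentiating the fixed point equation as before gives $\|x-b\|\le\gamma\|x\|$. By (4) and (6),

$$
\langle\nabla F,p_\Theta\rangle\le-\|s\|^2-\lambda\eta\|v\|^2 .
$$

This is negative unless $s=0$ and $v=0$, in which case $\nabla F=0$.

**Step 3.** For (b) and small $t>0$, let $T_t$ be the operator with weights $\theta_T-tB^\top v$, and let $u_t$ be its fixed point. Set

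$$
x_t\triangleq\frac{u^\star-u_t}{\lambda t},\qquad b_t\triangleq\frac{u^\star-T_t(u^\star)}{\lambda t}.
$$

Differentiability in the weights gives $b_t\to b$ as $t\to0^+$. Since $T_t$ is a $\gamma$-contraction,

$$
\|x_t-b_t\|=\frac{\|T_t(u^\star)-T_t(u_t)\|}{\lambda t}\le\gamma\|x_t\| .
$$

Thus $\|x_t\|\le\|b_t\|/(1-\gamma)$ stays bounded. Every cluster point $x$ of $x_t$ satisfies $\|x-b\|\le\gamma\|x\|$, and hence (6). Differentiability of $h$ gives

$$
F(\Theta+tp_\Theta)=h(u^\star-\lambda tx_t,\;\theta_S-ts)=F(\Theta)-t\big(\|s\|^2+\lambda\langle x_t,v\rangle\big)+o(t).
$$

The upper limit in (b) is therefore at most $-\|s\|^2-\lambda\eta\|v\|^2$, which is negative when $p_\Theta\neq0$. $\blacksquare$

## B A Planar Counterexample

*Proof of Proposition 4.1.* Put $\mu\triangleq\sqrt{1-\gamma^2}$, $\tau\triangleq\gamma/\mu$, and

$$
A\triangleq\gamma\begin{bmatrix}\gamma&-\mu\\\mu&\gamma\end{bmatrix},\qquad B\triangleq\begin{bmatrix}1&0\\0&\sqrt\kappa\end{bmatrix},\qquad v\triangleq\begin{bmatrix}\sqrt\kappa\\1\end{bmatrix}.
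$$

Let $T_\Theta(u;d)=Au+B\theta_T$, and let $S(u)=\langle v,u\rangle$ have no weights. Take $\ell(y_d,y)=\frac12(y-y_d)^2$ with $y_d=-1$. Since $A$ is $\gamma$ times a rotation, (2) holds. Also $G=\operatorname{diag}(1,\kappa)$.

At $\theta_T=0$ we have $u^\star=0$ and $\nabla_uh=v$. Moreover,

$$
D=(\mathrm I-A)^{-1}B=\begin{bmatrix}1&-\tau\\\tau&1\end{bmatrix}B .
$$

This matrix is invertible, so $\nabla F=D^\top v\neq0$. Direct multiplication gives

$$
\langle\nabla F,p_\Theta\rangle=-\langle v,DB^\top v\rangle=\tau\sqrt\kappa\,(\kappa-1)-2\kappa . \tag{7}
$$

With $\delta=(\kappa-1)/(\kappa+1)$, the hypothesis $\gamma^2+\delta^2\ge1$ gives $\gamma\ge\sqrt{1-\delta^2}$ and $0<\mu\le\delta$. Therefore

$$
\tau\ge\frac{\sqrt{1-\delta^2}}{\delta}=\frac{2\sqrt\kappa}{\kappa-1},
$$

and (7) is nonnegative. $\blacksquare$
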